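# Fragile or Compressible? Decision-Preserving Subsets for Pipelines That Train on Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-preserving acquisition asks for a small training subset on which a fixed model-selection protocol, after retraining, returns the same winners as on all $N$ examples. We bound the size of such a subset by the fragility of the decision. We assume that the protocol is deterministic given its seed and reads the training data only through $Q$ exact averages of $b$-bit per-example quantities, chosen adaptively in $r$ rounds. Full-batch training of nonconvex, nonsmooth models in fixed-point arithmetic has this form.

Put $K=O(Q(b+\log 2Q))$. If the decision survives any $\varepsilon N$ deletions and duplications of examples, then an unweighted subset of $O(rK^{5/2}/\varepsilon)$ examples preserves it. The proof constructs a subset on which the protocol's run is identical to its run on a slightly edited copy of the full data. For one-round protocols, such as ridge regression, surviving deletions is enough and $O(K\log K/\varepsilon)$ examples suffice. Some protocols need $\Omega(Q/\varepsilon)$ examples, so the dependence on $\varepsilon$ is optimal.

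Small subsets can nevertheless be hard to find. In the random-oracle model and under the short integer solution assumption, there are two-round protocols with preserving subsets of size $N^{1/2+\zeta}$, for any fixed $\zeta>0$, on which no polynomial-time algorithm finds one of size $N/2$.

## 1 Introduction

A model-selection protocol trains several candidates, compares them in several validation scenarios, and reports a winner in each. Anonymous (n.d.) introduced *decision-preserving acquisition* (DPA), the problem of finding a small training subset that reproduces these winners with prescribed margins. They prove that minimizing the cost of the subset is NP-hard, and their local search method, VERDICT, finds small subsets for convex models. Their work gives no general condition under which a small subset exists, and it leaves nonconvex training open.

The natural approach is to choose a subset whose average gradients match those of the full-data run. Discrepancy theory matches any fixed list of bounded averages with error of order $1/n$ using $n$ examples, whereas sampling gives $1/\sqrt n$. But the list is not fixed. A small error in the first gradient changes the next iterate, and the gradients there were never matched. Without regularity assumptions, the two runs may have nothing in common after one step.

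We therefore compare the run on the subset with a run on an *edited* full dataset, in which a few examples are deleted and a few are duplicated. We construct the subset and the edits together so that the two runs agree exactly. Every conclusion that withstands the edits then also holds on the subset.

**Contributions.** Our results concern protocols that read the training data through $Q$ exact averages of $b$-bit quantities in $r$ adaptive rounds. Let $K=O(Q(b+\log 2Q))$. Write $\mathrm{keep}$ for the size of the smallest decision-preserving subset, and $\mathrm{flip}$ for the fewest deletions and duplications that break the decision.

- **A tradeoff between fragility and compressibility.** Every such protocol satisfies
$$\mathrm{keep}\cdot\mathrm{flip}\le O(rK^{5/2})\,N.$$
No convexity, continuity or lower bound on the margins is required, and the number of scenarios does not appear.
- **A nearly linear bound for one round.** When $r=1$, the factor improves to $O(K\log K)$ and only deletions need be considered. For a robust decision, almost the whole pool splits into disjoint preserving subsets.
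- **Sharpness.** The product can exceed $QN/8$. The multi-round bound fails if precision is unbounded or if duplications are not counted.
- **A gap between existence and search.** Under a standard lattice assumption, in the random-oracle model, efficient search can fail to halve a pool that has a preserving subset of size close to $\sqrt N$.

## 2 Related work

### 2.1 Coresets, thinning, and data selection

With real weights, Carathéodory's theorem preserves $Q$ averages exactly using $Q+1$ examples (see Maalouf et al., 2019). Adaptivity is then harmless, since no answer changes. DPA asks for an unweighted subset, for which exact preservation is generally impossible.

Existing unweighted guarantees use the structure of the learner. Hanneke et al. (2025) study particular empirical risk minimizers. Kernel thinning beats sampling for kernel averages (Dwivedi & Mackey, 2024) and for two kernel regression methods (Gong et al., 2024). Inane et al. (2026) bound the effect of selection on Langevin training by gradient errors along the full-data trajectory, using the injected noise.

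One can instead approximate every function that the learner might average. For a class of VC dimension $v$ this takes roughly $\varepsilon^{-2+2/(v+1)}$ examples (Matoušek et al., 1993), and the exponent tends to that of sampling as $v$ grows. We obtain $\varepsilon^{-1}$ with no restriction on the class.

### 2.2 Sensitivity to dropping data

Broderick et al. (2020) ask how few deletions overturn a statistical conclusion, and Moitra & Rohatgi (2023) give algorithms for a fractional version in least squares. We connect this kind of robustness to the number of examples that must be kept. To our knowledge, the product inequalities below are new.

### 2.3 Adaptive queries and additive combinatorics

Our protocols are statistical query algorithms (Kearns, 1998) that receive exact empirical answers. Adaptive data analysis controls such algorithms on random samples by perturbing or rounding the answers (Dwork et al., 2015; Blanc et al., 2022). In DPA the protocol is fixed, so its answers cannot be altered. Precise averages can reveal individual examples, as Abbe et al. (2021) show for gradient descent. Two of our counterexamples use this effect.

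The main proof combines Spencer's theorem (1985), a greedy covering argument in the style of Chang (2002), and the absorbing method (Rödl et al., 2006). Its new element is a chain of absorbers that lets us reselect almost the whole subset after each round without changing any earlier answer. The one-round proof finds disjoint sets with equal sums through sunflowers, an idea of Erdős & Sárközy (1992). The hardness proof uses the hash function of Ajtai (1996) and the forking argument of Pointcheval & Stern (2000).

## 3 Problem Setup

**Pool and Designs.** The pool is $[N]=\{1,\dots,N\}$, with one quality level and unit costs. A *design* is a nonzero vector $\alpha\in\mathbb Z_{\ge0}^N$ of multiplicities, of size $|\alpha|=\sum_i\alpha_i$. The baseline is the all-ones vector $\mathbf 1$, and a nonempty subset $S$ is the design $\mathbf 1_S$.

An *edit* deletes one example or adds one more copy of a pool example. Thus $\alpha$ is $\|\alpha-\mathbf 1\|_1$ edits from the baseline. Multiplicities serve only to measure fragility: the subsets that we select have no repetitions or weights.

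**The Forward Pipeline.** The seeds and validation data are fixed parts of the protocol.

**Definition 3.1** (Averaging Protocol). Let $r,Q\ge1$ and $b\ge0$ be integers. An *$(r,Q,b)$-protocol* is a deterministic procedure with $r$ rounds. In each round it uses its earlier answers to choose a list of functions $\phi:[N]\to\mathbb Z\cap[-2^b,2^b]$. For each one it receives the exact rational number
$$\frac1{|\alpha|}\sum_i\alpha_i\phi(i).$$
Every run asks at most $Q$ functions in total. The sequence of answers is the *transcript*. The trained models and their validation losses are arbitrary functions of the transcript.

For example, training $M$ candidates with $d$ parameters each for $r$ full-batch steps gives $Q=rMd$, provided that per-example gradients are stored in fixed point and summed exactly. The architecture, loss and update rule are arbitrary. Histogram-based boosted trees, $k$-means and EM also fit the definition in fixed-point arithmetic.

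Ridge regression and the lasso on $d$ shared fixed-point features need only second moments. They have $r=1$ and $Q=O(d^2)$, however many penalties and feature subsets are compared.

We divide by $|\alpha|$, whereas the convex objective of Anonymous (n.d.) divides by $N$. Such a normalization is necessary for our results, since a protocol that is told $|\alpha|$ can simply test whether $|\alpha|\ge N/2$.

Throughout, $K$ is the largest positive integer $k$ satisfying
$$(3/2)^k\le(2^{b+2}k)^{Q+1}.\tag{1}$$
Taking logarithms gives $2\le K=O(Q(b+\log 2Q))$.

### 3.1 Decisions, support, and fragility

Let $F_{m,t}(\alpha)$ be the validation loss of candidate $m$ in scenario $t$, and let $D_{\rm val}(t)$ be the baseline winner. Fix margins $\gamma_t\ge0$ that the baseline satisfies. Following Anonymous (n.d.), a design is *decision-preserving* if
$$F_{m,t}(\alpha)-F_{D_{\rm val}(t),t}(\alpha)\ge\gamma_t\qquad\text{for all }t\text{ and all }m\ne D_{\rm val}(t).\tag{2}$$
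Our upper bounds use only that (2) is a property of the transcript. They apply equally to winners under a tie-breaking rule and to complete rankings.

**Definition 3.2** (Support and Fragility).

- $\mathrm{keep}$ is the smallest size of a decision-preserving subset.
- $\mathrm{flip}$ is the smallest number of edits that produces a design violating (2).
- $\mathrm{drop}$ is the smallest number of deletions that produces a design violating (2).

We cap $\mathrm{flip}$ and $\mathrm{drop}$ at $N$. Clearly $\mathrm{flip}\le\mathrm{drop}$.

## 4 Exact Replay and Decision Preservation

This section states the upper bounds and describes the construction. All proofs are in Appendix A.

### 4.1 Adaptive Protocols

**Theorem 4.1** (Exact Replay). *There is a number $W=O(rK^{5/2})$ with the following property. For every $(r,Q,b)$-protocol and every integer $p\ge2$, there are a nonempty subset $S$ and a design $\alpha$ with identical transcripts such that*
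$$|S|\le N/p+W,\qquad\|\alpha-\mathbf 1\|_1\le pW.$$

In particular, training on $S$ returns exactly the models and validation losses obtained by training on $\alpha$.

**Corollary 4.2** (Fragile or Compressible). *Every $(r,Q,b)$-protocol satisfies*
$$\mathrm{keep}\cdot\mathrm{flip}\le3WN.$$
*Hence, for $0<\varepsilon\le1$, a decision that survives any $\varepsilon N$ edits is preserved by at most $3W/\varepsilon$ examples. Every decision is either broken by at most $\sqrt{3WN}$ edits or preserved by at most $\sqrt{3WN}$ examples.*

*Remark 4.3* (Discrepancy under Adaptivity). The triangle inequality through $\alpha/N$ gives
$$\Big\|\frac{\alpha}{|\alpha|}-\frac{\mathbf 1}{N}\Big\|_1\le\frac{2\|\alpha-\mathbf 1\|_1}{N}.\tag{3}$$
Suppose $N/p\ge W$ in Theorem 4.1. Then each answer on $S$ is within $2^{b+2}W/|S|$ of the pool average of the same function. The $1/|S|$ rate of discrepancy theory thus holds even though the functions are chosen after seeing exact answers from $S$.

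### 4.2 Reselection with Absorbers

After round $j$ we keep a current subset and a large *active set* $U_j$ on which it may still be changed freely. We also keep small disjoint *blocks* outside $U_j$. Changing the selection within a block adds or subtracts the statistics of an active example, exactly.

Round $j+1$ reveals new functions, and we reselect within $U_j$ to balance them. This slightly changes the sums of the old functions. The blocks cancel that change exactly, so the protocol still asks the functions that we have just balanced.

A numerically small change need not be a short integer combination of examples, which is what the blocks can cancel. We therefore express the statistics of every active example as a $\{0,\pm1\}$-combination of those of at most $K$ examples, and we balance the coefficients.

**Algorithm 1** Reselection with Absorbers

**Require:** an $(r,Q,b)$-protocol and an integer $p\ge2$.

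Initialize a subset $S_0$ of about $N/p$ examples, an active set $U_0$, and blocks. For $j=0,\dots,r-1$:

1. **Reveal.** Read the functions asked in round $j+1$ of the run on $S_j$.
2. **Reserve.** Remove new blocks from $U_j$, leaving $U_{j+1}$, and compute the new coefficients.
3. **Reselect.** Choose a subset of $U_j$ that balances the old and new coefficients and leaves enough new blocks usable.
4. **Absorb.** Use the old blocks to restore the answers of rounds $1,\dots,j$. Call the result $S_{j+1}$.

Return $S_r$. The last blocks are used to construct $\alpha$.

### 4.3 One-Round Protocols

**Theorem 4.4** (Identical Shards). *There is a number $W_1=O(K\log K)$ with the following property. For every $(1,Q,b)$-protocol and every integer $p$ with $2\le p\le N/W_1$, one can delete fewer than $pW_1$ examples and partition the rest into $p$ sets of equal size, each with the same transcript as their union. Moreover,*
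$$\mathrm{keep}\cdot\mathrm{drop}\le2W_1N.$$

Consider any comparison of ridge or lasso models on $d$ shared $b$-bit features, with $b$-bit responses. If its outcome survives every deletion of an $\varepsilon$ fraction of the data, it is preserved by $d^2b/\varepsilon$ examples, up to logarithmic factors in $d$ and $b$. This holds for arbitrarily small margins and arbitrarily ill-conditioned data.

## 5 Limits of Preservation and Search

The examples in this section have two candidates and one scenario. The margin is half the baseline gap, which is the default of Anonymous (n.d.).

### 5.1 Sharpness

**Proposition 5.1** (Lower Bounds).

*(a) For all positive integers $Q,u,g$ and $N=Q(2u+g)$, some $(1,Q,0)$-protocol has $\mathrm{keep}>N/(2g)$ and $\mathrm{flip}>Qg/4$. Thus $\mathrm{keep}\cdot\mathrm{flip}>QN/8$.*

*(b) For $N=2^\ell\ge4$, some $(\ell+1,\ell+1,0)$-protocol has $\mathrm{keep}=N/2$ and $\mathrm{drop}>N/2$.*

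*(c) For $N\ge2$, some $(2,2,b)$-protocol with $b=O(N\log N)$ has $\mathrm{keep}>N/2$ and $\mathrm{flip}\ge N/2$.*

With $\varepsilon=Qg/(4N)$, part (a) shows that $Q/(8\varepsilon)$ examples can be necessary. For bounded $b$, the product bound of Theorem 4.4 is therefore optimal up to a factor $O(\log^2 2Q)$. Part (b) shows that Corollary 4.2 needs duplications, and part (c) shows that it needs a bound on precision.

### 5.2 Hardness of Finding the Subset

**Assumption 5.2** (Short Integer Solution). For each integer $c\ge2$ there is a modulus $q=q(\kappa)\le\mathrm{poly}(\kappa)$ for which the following holds, with $N=\kappa^c$. Given a uniformly random $G\in\{0,\dots,q-1\}^{\kappa\times N}$, no randomized polynomial-time algorithm finds, with non-negligible probability, a nonzero $z\in\mathbb Z^N$ with $\|z\|_\infty\le N$ and $Gz\equiv0\pmod q$.

This standard assumption is supported by reductions from worst-case lattice problems (Ajtai, 1996; Micciancio & Regev, 2007).

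**Theorem 5.3** (Existence without Efficient Search). *Fix $\zeta>0$ and suppose Assumption 5.2 holds. In the random-oracle model, there is a random family of polynomial-time two-round protocols on $N=\mathrm{poly}(\kappa)$ examples such that:*

1. *for all large $\kappa$, every member has $\mathrm{keep}\le N^{1/2+\zeta}$;*
2. *every randomized polynomial-time algorithm, given the protocol and access to the oracle, outputs a decision-preserving subset of size at most $N/2$ with negligible probability.*

The algorithm may retrain and verify polynomially many proposals.

## 6 Discussion and Limitations

**Which examples preserve decisions.** In Theorem 4.4, every shard preserves the decision once $pW_1\le\mathrm{drop}$. Almost every example then lies in a small preserving subset. Membership in one such subset therefore does not show that an example is especially important.

**Role of regularity.** Convexity and smoothness are not needed for existence. Theorem 5.3 indicates that efficient search does need some further assumption. Its protocols are artificial, and it does not predict that VERDICT will fail on ordinary models.

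**Scope and limitations.** The dependence on $\varepsilon$ is optimal, but for several rounds a polynomial gap remains between $Q$ and $rK^{5/2}$. The multi-round bound is numerically weak for large networks, and Algorithm 1 takes time exponential in $K$. We give no method for certifying $\mathrm{flip}$ or $\mathrm{drop}$. Definition 3.1 excludes order-dependent procedures, including shuffled minibatch training and inexact floating-point accumulation. It covers general convex minimization through finite-precision solvers.

## 7 Conclusion

For protocols that train on finitely many exact averages of finite-precision quantities, a small unweighted subset replays the run on a slightly edited full dataset. A decision that survives editing an $\varepsilon$ fraction of the data therefore has a support of size $O(1/\varepsilon)$, with a factor polynomial in the number and precision of the averages. Whether that factor can be made nearly linear for adaptive protocols remains open.

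## References

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

M. Ajtai. Generating hard instances of lattice problems. *STOC*, 1996.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

Anonymous. Which examples preserve decisions? Verified inverse design for model selection. Manuscript under review, n.d.

T. Bell, S. Chueluecha, and L. Warnke. Note on sunflowers. *Discrete Mathematics*, 344, 2021.

G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.

T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999, 2020.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113, 2002.

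R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

P. Erdős and A. Sárközy. Arithmetic progressions in subset sums. *Discrete Mathematics*, 102, 1992.

A. Gong, K. Choi, and R. Dwivedi. Supervised kernel thinning. *NeurIPS*, 2024.

S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.

A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

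A. Maalouf, I. Jubran, and D. Feldman. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019.

J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13, 1993.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37, 2007.

D. Pointcheval and J. Stern. Security arguments for digital signatures and blind signatures. *Journal of Cryptology*, 13, 2000.

V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15, 2006.

J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 289, 1985.

## A Proofs

### A.1 Preliminaries

We use Spencer's theorem in its rounding form (Spencer, 1985; Lovász et al., 1986).

**Fact A.1.** *There is an absolute constant $c_0\ge1$ such that, for all $v_1,\dots,v_n\in[-1,1]^D$ and $x\in[0,1]^n$, some $z\in\{0,1\}^n$ satisfies $\|\sum_i(z_i-x_i)v_i\|_\infty\le c_0\sqrt D$.*

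By applying this to the fractional coordinates alone, we may require $z_i=x_i$ whenever $x_i\in\{0,1\}$.

The *query matrix* of the first $j$ rounds of a run has one column for each example. Its first row is all ones, and its other rows are the functions asked in those rounds. For $k\ge1$, each coordinate of a sum of at most $k$ columns is an integer of absolute value at most $2^bk$. Hence
$$\text{sums of at most }k\text{ columns take at most }(2^{b+2}k)^{Q+1}\text{ values.}\tag{4}$$

**Lemma A.2** (Proportional Sums). *Let $A$ be the query matrix of the first $j$ rounds of the run on $\alpha$. Suppose $A\alpha'=\rho A\alpha$ with $\rho>0$. Then the runs on $\alpha$ and $\alpha'$ agree in rounds $1,\dots,j$. If $j<r$, they also ask the same functions in round $j+1$.*

*Proof.* The first row gives $|\alpha'|=\rho|\alpha|$, so every row has the same average under both designs. Now induct on the round: equal earlier answers give equal functions, and these receive equal answers. □

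Fix a query matrix $A$ with columns $a_i$. For $P\subseteq B\subseteq[N]$, say that $(B,P)$ *accepts* a vector $v$ if some $P'\subseteq B$ satisfies $A\mathbf 1_{P'}=A\mathbf 1_P+v$.

**Lemma A.3** (Blocks). *Every $V\subseteq[N]$ contains a set $B$ with $|B|\le K$, carrying a random subset $P\subseteq B$, such that:*

1. *each element of $B$ lies in $P$ with probability $1/2$;*
2. *for each $i\in V\setminus B$ and each sign $\sigma$, the pair $(B,P)$ accepts $\sigma a_i$ with probability at least $1/2$;*
3. *for each $i\in V$, the column $a_i$ is a $\{0,\pm1\}$-combination of the columns indexed by $B$.*

*Proof.* Write $\Sigma(B)=\{A\mathbf 1_P:P\subseteq B\}$. Start from $B=\emptyset$. While some $i\in V\setminus B$ satisfies $|\Sigma(B\cup\{i\})|\ge\frac32|\Sigma(B)|$, add it to $B$. After $k$ additions, $|\Sigma(B)|\ge(3/2)^k$. By (4) and (1), the process stops with $|B|\le K$.

Put $\Sigma=\Sigma(B)$ and take $i\in V\setminus B$. Since $\Sigma(B\cup\{i\})=\Sigma\cup(\Sigma+a_i)$, the stopping rule gives
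$$|\Sigma\cap(\Sigma-a_i)|=|\Sigma\cap(\Sigma+a_i)|>|\Sigma|/2.\tag{5}$$
In particular $a_i\in\Sigma-\Sigma$. This proves part 3, which is trivial for $i\in B$.

Choose $s\in\Sigma$ uniformly and take a subset of $B$ with sum $s$. With probability $1/2$, replace it by its complement in $B$. Call the result $P$. Part 1 is immediate. The map $s\mapsto A\mathbf 1_B-s$ permutes $\Sigma$, so $A\mathbf 1_P$ is uniform on $\Sigma$. Part 2 now follows from (5). □

### A.2 Proof of Theorem 4.1 (Exact Replay)

Set
$$H=\lceil c_0K\sqrt{2K}\rceil,\qquad W=11rHK.$$
Since $K\ge2$, we have $H\ge2K$. If $N\le4H$, take $S=[N]$ and $\alpha=p\mathbf 1$. Assume from now on that $N>4H$.

**The invariant.** For $j=0,\dots,r$ we construct sets $S_j,U_j\subseteq[N]$, with $S_j$ nonempty. Let $A_j$ be the query matrix of the first $j$ rounds of the run on $S_j$, with columns $a_i^j$. We maintain four properties.

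**(I1)** $|S_j|=|S_0|\le N/p+2H$, and $N-|U_j|\le4H+4jpHK$.

**(I2)** There are a set $\Lambda_j\subseteq U_j$ with $|\Lambda_j|\le K$ and a matrix $C_j\in\{0,\pm1\}^{\Lambda_j\times[N]}$, whose columns outside $U_j$ are zero, such that
$$a_i^j=\sum_{\lambda\in\Lambda_j}(C_j)_{\lambda i}\,a^j_\lambda\qquad(i\in U_j).$$

**(I3)** $\|C_j(\mathbf 1_{S_j}-\mathbf 1/p)\|_1\le H$.

**(I4)** There are pairwise disjoint blocks outside $U_j$ such that, for each $\lambda\in\Lambda_j$ and each sign $\sigma$, the pair $(B,S_j\cap B)$ accepts $\sigma a_\lambda^j$ for at least $2H$ blocks $B$. Acceptance here refers to $A_j$.

**Absorption.** Property (I4) has the following consequence. For every $\delta\in\mathbb Z^{\Lambda_j}$ with $\|\delta\|_1\le2H$, there is a set $R_j(\delta)\subseteq[N]\setminus U_j$ with
$$A_j\mathbf 1_{R_j(\delta)}=A_j\mathbf 1_{S_j\setminus U_j}+\sum_\lambda\delta_\lambda a_\lambda^j.\tag{6}$$
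To see this, write the last sum as at most $2H$ terms of the form $\pm a_\lambda^j$. Assign the terms one at a time to distinct blocks that accept them. Each term is accepted by at least $2H$ blocks, so an unused block is always available. Starting from $S_j\setminus U_j$, change the selection in each assigned block so as to add its term.

**Initialization.** The matrix $A_0$ is the all-ones row. Choose $4H$ singleton blocks and let $U_0$ be the remaining examples. Let $S_0$ contain $2H$ of the singletons and $\lfloor|U_0|/p\rfloor$ elements of $U_0$. Let $\Lambda_0$ consist of one element of $U_0$, and let $C_0$ be the indicator row of $U_0$. Selected singletons accept $-1$ and unselected singletons accept $+1$, so (I1)–(I4) hold.

**Reserving new blocks.** Suppose the invariant holds for some $j<r$. Let $A'$, with columns $a_i'$, be the query matrix of the first $j+1$ rounds of the run on $S_j$. We will arrange that $A_{j+1}=A'$.

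Apply Lemma A.3 to $A'$ repeatedly, starting with $V=U_j$ and removing each block from $V$ once it is found. Do this $4pH$ times, obtaining disjoint blocks $B_1,\dots,B_{4pH}$. Let $U_{j+1}$ be what remains. At most $4pHK$ examples have been removed, as (I1) requires.

Apply the lemma once more to $U_{j+1}$, without removing anything, and call the resulting set $\Lambda_{j+1}$. Part 3 supplies a matrix $C_{j+1}$ satisfying (I2) for $A'$. If $U_{j+1}$ is empty, then so is $\Lambda_{j+1}$, and the conditions involving it are vacuous.

**Choosing states for the new blocks.** For each $s$, define a random subset of $B_s$ as follows. With probability $2/p$, draw it from the distribution in Lemma A.3, and otherwise take it to be empty. Let $y^0_{s,P}$ be the probability of $P\subseteq B_s$. Every element of $B_s$ is included with probability $1/p$. For every $\lambda\in\Lambda_{j+1}$ and sign $\sigma$, the vector $\sigma a'_\lambda$ is accepted with probability at least $1/p$.

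Consider the nonnegative arrays $y$ with $\sum_Py_{s,P}=1$ for each $s$, and for which the quantities
$$\sum_{s,P}y_{s,P}\,C_j\mathbf 1_P,\qquad\sum_{s,P}y_{s,P}\,\mathbb I\{(B_s,P)\text{ accepts }\sigma a'_\lambda\}\quad(\lambda\in\Lambda_{j+1},\ \sigma=\pm1)\tag{7}$$
have the same values as at $y^0$. These arrays form a nonempty polytope defined by nonnegativity and at most $4pH+3K$ equations.

Choose a vertex $y$. It has at most $4pH+3K$ nonzero entries, and each block contributes at least one. Hence all but at most $3K$ blocks are *pure*, meaning that $y_{s,P}=1$ for a single $P$.

Each acceptance count in (7) is at least $4pH/p=4H$, and the impure blocks contribute at most $3K\le2H$ to it. Therefore every $\sigma a'_\lambda$ is accepted by at least $2H$ pure blocks in their chosen states.

**Reselection.** Define $x\in[0,1]^N$ by
$$x_i=\begin{cases}\sum_{P\ni i}y_{s,P}&\text{if }i\in B_s,\\1/p&\text{if }i\in U_{j+1},\\0&\text{if }i\notin U_j.\end{cases}$$
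The first constraint in (7) gives $C_jx=C_j\mathbf 1/p$. Since $C_{j+1}$ is supported on $U_{j+1}$, we also have $C_{j+1}x=C_{j+1}\mathbf 1/p$.

Apply Fact A.1 to the stacked columns of $C_j$ and $C_{j+1}$, which have dimension at most $2K$. This yields a set $X\subseteq U_j$ that agrees with the chosen state on every pure block. Each of the two matrices has at most $K$ rows, so
$$\|C_j(\mathbf 1_X-\mathbf 1/p)\|_1\le H,\qquad\|C_{j+1}(\mathbf 1_X-\mathbf 1/p)\|_1\le H.\tag{8}$$

**Restoring the earlier answers.** The vector $\delta=C_j(\mathbf 1_{S_j}-\mathbf 1_X)$ is integral. By (I3) and (8), $\|\delta\|_1\le2H$. By (I2),
$$\sum_\lambda\delta_\lambda a_\lambda^j=A_j\mathbf 1_{S_j\cap U_j}-A_j\mathbf 1_X.$$
Set $S_{j+1}=R_j(\delta)\cup X$, a disjoint union. Then (6) gives
$$A_j\mathbf 1_{S_{j+1}}=A_j\mathbf 1_{S_j}.$$

The first row gives $|S_{j+1}|=|S_j|$, which completes (I1). Lemma A.2 gives $A_{j+1}=A'$, so (I2) holds. Finally, $S_{j+1}$ agrees with $X$ on $U_j$, which contains $U_{j+1}$ and all the new blocks. Thus (8) gives (I3), and the pure blocks give (I4). This completes the induction.

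**The edited dataset.** Let $S=S_r$, $U=U_r$ and $A=A_r$. By (I3), the integer vector $\delta=C_r(p\mathbf 1_S-\mathbf 1)$ has $\|\delta\|_1\le pH$. Split it into integer vectors $\delta^1,\dots,\delta^p$ that sum to $\delta$ and satisfy $\|\delta^k\|_1\le H$. Define
$$\alpha=\mathbf 1_U+\sum_{k=1}^p\mathbf 1_{R_r(\delta^k)}.$$
By (6) and (I2),
$$A\alpha=A\mathbf 1_U+pA\mathbf 1_{S\setminus U}+\big(pA\mathbf 1_{S\cap U}-A\mathbf 1_U\big)=pA\mathbf 1_S.$$
By Lemma A.2, $\alpha$ and $S$ have identical transcripts.

**Counting the edits.** The design $\alpha$ equals $1$ on $U$, and $|\alpha|=p|S|\le N+2pH$. Hence
$$\begin{aligned}\|\alpha-\mathbf 1\|_1&=2\sum_i(1-\alpha_i)_++|\alpha|-N\\&\le2(4H+4rpHK)+2pH\\&\le8rpHK+6pH\le pW,\end{aligned}$$
where we used $p\ge2$ and $K\ge2$. Also $|S|\le N/p+2H\le N/p+W$. □

### A.3 Proof of Corollary 4.2 (Fragile or Compressible)

Let $f=\mathrm{flip}\le N$. If $f\le2W$, the product bound follows from $\mathrm{keep}\le N$.

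Otherwise take $p=\lceil f/W\rceil-1$. Then $p\ge2$, $p\ge f/(2W)$ and $pW<f$. The design $\alpha$ in Theorem 4.1 is fewer than $f$ edits from the baseline, so it satisfies (2). The subset $S$ has the same transcript and also satisfies (2). Therefore
$$\mathrm{keep}\le2WN/f+W\le3WN/f.$$

The statement about $\varepsilon$ follows from $f\ge\varepsilon N$. For the last statement, suppose that no design within $\sqrt{3WN}$ edits violates (2). Then $f\ge\min\{N,\sqrt{3WN}\}$. Combining the product bound with $\mathrm{keep}\le N$ gives $\mathrm{keep}\le\sqrt{3WN}$. □

### A.4 Proof of Theorem 4.4 (Identical Shards)

We use the sunflower bound of Bell et al. (2021), which refines Alweiss et al. (2021). There is an absolute constant $c_1\ge4$ such that, for integers $p,k\ge2$, every family of at least $(c_1p\log k)^k$ distinct $k$-element sets contains $p$ distinct sets whose pairwise intersections are all equal.

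**Disjoint sets with equal sums.** With one round, the query matrix $A$ does not depend on the design. Put $k=K+1$ and $W_1=\lceil2c_1k\log k\rceil$. By (4) and the maximality of $K$, sums of $k$ columns take fewer than $2^k$ values. A set $V$ with $|V|\ge pW_1$ has at least
$$(|V|/k)^k\ge2^k(c_1p\log k)^k$$
subsets of size $k$. At least $(c_1p\log k)^k$ of them therefore share a sum.

Take $p$ of these sets with equal pairwise intersections, and remove the common intersection from each. This leaves $p$ nonempty disjoint subsets of $V$ with equal sums.

**Building the shards.** Start with $p$ empty shards and $V=[N]$. While $|V|\ge pW_1$, find $p$ sets as above and move one from $V$ to each shard. At least one step occurs, and fewer than $pW_1$ examples remain at the end. Delete them.

The shards have equal sums under $A$, and hence equal sizes. Their union has $p$ times the sum of each, so all these sets have the same transcript.

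**The product bound.** Let $f=\mathrm{drop}\le N$. If $f\le2W_1$, use $\mathrm{keep}\le N$. Otherwise take $p=\lceil f/W_1\rceil-1$, so that $p\ge2$ and $pW_1<f\le N$. The union of the shards preserves the decision, and hence so does each shard. Thus $\mathrm{keep}\le N/p\le2W_1N/f$. □

### A.5 Proof of Proposition 5.1 (Lower Bounds)

**Part (a).** For each standard basis vector $e_k\in\mathbb R^Q$, the pool contains $u+g$ copies of $e_k$ and $u$ copies of $-e_k$. Let $w(\alpha)$ be the mean of the design and put $w^0=w(\mathbf 1)$. Every coordinate of $w^0$ equals $g/N$.

Candidate 1 outputs $w(\alpha)$ and candidate 2 outputs $0$. The validation loss of an output $w$ is $\|w-w^0\|_1$. The baseline gap is $Qg/N$, so a design is preserving exactly when
$$\|w(\alpha)-w^0\|_1\le Qg/(2N).$$
By (3), every design within $Qg/4$ edits satisfies this inequality.

On a subset of size $n\le N/(2g)$, each coordinate of the mean is an integer multiple of $1/n\ge2g/N$. It is therefore at distance at least $g/N$ from $g/N$. The total error is at least $Qg/N$, so the subset is not preserving.

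In the remaining parts the protocol performs a test. Candidate 1 has loss $0$ if the test passes and $2$ otherwise. Candidate 2 always has loss $1$.

**Part (b).** Maintain an interval of examples with positive mass, starting from $[N]$. Query the indicator of its left half. Keep that half if the answer is positive, and keep the right half otherwise. After $\ell$ rounds this finds an example $i$ with $\alpha_i>0$.

Query the indicator of $\{i\}$ and pass if the answer is at most $2/N$. On a subset $S$ this answer is $1/|S|$, so $S$ passes exactly when $|S|\ge N/2$.

**Part (c).** First query $\phi(i)=(N+1)^{i-1}$. Distinct nonempty subsets give distinct answers. Indeed, the equation $|S'|\sum_{i\in S}\phi(i)=|S|\sum_{i\in S'}\phi(i)$ equates two expansions in base $N+1$, which forces $S=S'$.

If the answer is that of a subset $S$ with $|S|\le N/2$, query the indicator of $S$, and fail if its average is $1$. Pass in all other cases. Every subset of size at most $N/2$ fails. Every failing design is supported on at most $N/2$ examples, so it is at least $N/2$ edits from the baseline. □

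### A.6 Proof of Theorem 5.3 (Existence without Efficient Search)

**The protocol.** Choose an integer $c\ge\max\{2,3/\zeta\}$. Let $N=\kappa^c$, and take $q$ and $G$ as in Assumption 5.2. The first round asks the rows of $G$ and receives $h(\alpha)=G\alpha/|\alpha|$, written as a vector of reduced fractions.

The oracle maps each input to $\kappa$ independent uniform vectors in $\{\pm1\}^N$. The second round asks the vectors $\xi^1,\dots,\xi^\kappa$ assigned to $h(\alpha)$. The two validation losses are
$$\max_k\big|\langle\xi^k,\ \alpha/|\alpha|-\mathbf 1/N\rangle\big|\qquad\text{and}\qquad1/\sqrt N.$$
For fixed $G$ and oracle, both are functions of the transcript. A design is preserving exactly when the first loss is at most $1/(2\sqrt N)$.

**Small preserving subsets exist.** By (3), $\mathrm{flip}>\sqrt N/4$. Here $r=2$, $Q=2\kappa$ and $b=O(\log\kappa)$, so $W=O((\kappa\log\kappa)^{5/2})$, with constants depending on $c$. For large $\kappa$, Corollary 4.2 gives
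$$\mathrm{keep}\le12W\sqrt N\le\kappa^3\sqrt N\le N^{1/2+\zeta}.$$

**A fixed subset fails on a fresh oracle answer.** Fix $S$ with $1\le|S|\le N/2$ and put $v=\mathbf 1_S/|S|-\mathbf 1/N$. Then $\|v\|_2^2=1/|S|-1/N\ge1/N$. For uniform signs $\xi$, the variable $Z=\langle\xi,v\rangle$ has $\mathbb EZ^2=\|v\|_2^2$ and $\mathbb EZ^4\le3\|v\|_2^4$. The Paley–Zygmund inequality gives
$$\Pr\big(|Z|>\|v\|_2/2\big)\ge\frac{(3/4)^2}{3}=\frac3{16}.$$
Hence $S$ meets the margin on $\kappa$ fresh vectors with probability at most $(13/16)^\kappa$.

**Extracting a short kernel vector.** Suppose an algorithm succeeds with probability $\pi$. We may assume that it makes at most $J=\mathrm{poly}(\kappa)$ distinct oracle queries, and that these include $h(\mathbf 1_S)$ for its output $S$. Let $E_j$ be the event that it succeeds and that $h(\mathbf 1_S)$ is its $j$th query. Then $\sum_j\Pr(E_j)=\pi$.

Given $G$, choose $j\in[J]$ uniformly and simulate the algorithm twice. Use the same coins and the same first $j-1$ oracle answers in both runs, and independent answers thereafter. Conditional on the shared choices, the runs are independent and identically distributed. By Jensen's inequality, $E_j$ holds in both with probability at least
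$$\frac1J\sum_j\Pr(E_j)^2\ge(\pi/J)^2.$$
The $j$th query is the same in the two runs. On this event, their outputs $S$ and $S'$ therefore satisfy $h(\mathbf 1_S)=h(\mathbf 1_{S'})$.

The first output $S$ is independent of the second run's $j$th answer. By the previous step, the probability that $E_j$ holds in both runs and $S=S'$ is at most $(13/16)^\kappa$. So with probability at least $(\pi/J)^2-(13/16)^\kappa$, we obtain distinct nonempty sets $S,S'$ with the same first-round answer. Then
$$z=|S'|\,\mathbf 1_S-|S|\,\mathbf 1_{S'}$$
is nonzero and satisfies $\|z\|_\infty\le N$ and $Gz=0$. Assumption 5.2 forces $\pi$ to be negligible. □
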